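# Optimal Rumor Source Detection in Finite Balanced Regular Trees: Exact Exponents and a Linear-Time Message-Passing Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract—On the infinite $d$-regular tree, $d\ge3$, rumor centrality finds the source of a rumor with probability bounded away from zero, however far the rumor has spread. What remains of this guarantee when the tree is finite? We answer this question for the balanced $d$-regular tree with $N$ nodes, exponential spreading times, a uniformly random source and a snapshot of $n$ infected nodes. We give a linear-time message-passing algorithm whose detection probability is within a factor depending only on $d$ of that of maximum likelihood, for every $n$ and $N$. For $n\le N^{\rho-\varepsilon}$, the optimal detection probability is $\Theta(n^{-\alpha}(\log n)^{-\zeta})$, where $\alpha,\zeta,\rho$ are explicit. For $d=3$ they are approximately $0.489$, $0.206$ and $0.928$. In the same range, we find the logarithm of the smallest confidence set size to second order. We also find the exact detection exponent for all larger outbreaks. Finally, for $n\le N^{1-\varepsilon}$, rumor centrality is polynomially less likely to name the source than a random guess among the infected nodes.**

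## I. Introduction

A rumor starts at one node of a network and spreads along its links. Later, an observer sees which nodes have heard it. How often can the observer name the node where it started, and by what rule?

Shah and Zaman [1] showed that on an infinite regular tree the maximum likelihood (ML) estimate is the *rumor center*, which is the centroid of the infected subtree. For degree $d\ge3$, its success probability has a positive limit as the outbreak grows. The limit is $1/4$ for $d=3$ and tends to $1-\log2$ as $d\to\infty$ [1]–[3]. Moreover, a list of bounded size contains the source with any prescribed confidence below one [4], [5].

Yu, Tan and Fu [6] observed that this theory relies on the absence of *end vertices*, which receive the rumor but cannot pass it on. They studied the location of the ML-estimator when one end vertex is infected, and computed likelihoods for line-shaped and broom-shaped snapshots. For many end vertices, they proposed a message-passing heuristic and tested it by simulation. They noted that the known detection bounds no longer apply, and left open how the influence of the end vertices compares with that of the centroid. The algorithmic side is developed further in [7], [8]. We know of no earlier result giving the order of the optimal detection probability on a finite balanced tree, or a linear-time rule proved to attain it.

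This paper supplies both. Enlarging the tree does not remove its boundary effects, because at least half of its nodes are end vertices. Seen from a random node, a large balanced tree resembles the canopy tree [9] and not the infinite regular tree. Around the source, an entire subtree becomes infected, and its end vertices are then indistinguishable. We prove that, up to a constant factor, this accounts for the whole loss in detection probability.

### A. Our Contributions

All five theorems concern the balanced $d$-regular tree with $N$ nodes, fixed $d\ge3$, exponential spreading times and a uniformly random source.

- We give an $O(n)$-time algorithm that attains the ML detection probability up to a constant factor, for all $1\le n\le N$ (Theorem 1).
- We determine this probability up to a constant factor for $n\le N^{\rho-\varepsilon}$ (Theorem 2), and find its exponent in the remaining range (Theorem 3).
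- For $n\le N^{\rho-\varepsilon}$, we find the smallest possible error in hops, and the logarithm of the smallest confidence set size, to second order (Theorem 4).
- For $n\le N^{1-\varepsilon}$, we show that the rumor center is correct with probability $O(n^{-1-c})$ for some $c>0$ (Theorem 5).

## II. Preliminaries

Fix $d\ge3$ and put $b=d-1$. The underlying graph $G=(V,E)$ is the ball of radius $h\ge1$ around a vertex $o$ in the $d$-regular tree, and $N=|V|$. Root $G$ at $o$. The *height* of $x$ is $h-\operatorname{dist}(o,x)$, so the end vertices are those of height $0$.

Let $T(x)$ consist of $x$ and its descendants. A vertex counts as its own ancestor. If $x\ne o$ has height $k$, then $T(x)$ has $b^k$ end vertices and $n_k=1+b+\dots+b^k\le2b^k$ vertices.

The source $v^\star$ is uniform on $V$. Since $db^{h-1}\le N\le2db^{h-1}$,
$$P(v^\star\text{ has height }0)\ge\tfrac12,\qquad P(v^\star\text{ has height }k)\le b^{-k}.\tag{1}$$

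We use the Susceptible-Infectious model of [1], [6]. Edges carry independent exponential weights of mean one. The passage time $\tau(u,v)$ is the total weight of the path from $u$ to $v$, and $y$ is infected at time $\tau(v^\star,y)$. The observer knows $G$ and sees the set $G_n$ of the first $n$ infected vertices. The time $t_n$ of the $n$th infection is not observed. Write $P(S|v)=P(G_n=S\mid v^\star=v)$.

**Definition II.1.** The *optimal detection probability*, attained by the ML-estimator, is
$$P_{\rm ML}=\frac1N\sum_{|S|=n}\max_vP(S|v).$$

**Definition II.2.** A vertex $x\ne o$ is *saturated* if $T(x)\subseteq G_n$. By convention, $o$ is not saturated. If the source is saturated, $K$ denotes the height of its highest saturated ancestor.

Logarithms are natural unless a base is shown, and $L=\log n$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $d$ and on explicitly fixed parameters.

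## III. Trees with Saturated Branches

### A. Impact of a Saturated Branch on $P(G_n|v)$

The following lemma holds on every finite tree.

**Lemma 1.** *Let $S$ be a connected set containing adjacent vertices $u,v$. Suppose that $S$ contains the whole component of $v$ obtained by deleting the edge $uv$. Then $P(S|v)\ge P(S|u)$, with strict inequality if $S\ne V$.*

*Proof.* If $S=V$, both sides equal one. Otherwise, let $\partial S$ be the set of edges leaving $S$. If the infected set ever equals $S$, it stays so for an exponential time of mean $1/|\partial S|$. Hence, for every source $x$,
$$P(S|x)=|\partial S|\;E\Big[\Big(\min_{y\notin S}\tau(x,y)-\max_{y\in S}\tau(x,y)\Big)^+\Big].$$
Move the source from $u$ to $v$, keeping the weights. The minimum increases by exactly $\tau(u,v)$, and the maximum increases by at most this amount. This proves the inequality.

With positive probability, the difference is positive for source $u$ and the maximum is attained only in the component of $v$. On that event the difference strictly increases. □

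**Example 1.** An infected end vertex is therefore more likely than its infected neighbor, unless the whole tree is infected. In Example 1 of [6], the end vertex $v_5$ has likelihood $60/720$, which exceeds the likelihood $40/720$ of its neighbor $v_2$. Likewise, a centroid adjacent to an infected end vertex is never the ML-estimator when $n<N$. Thus the eventual dominance of the centroid found in [6] for lines and brooms depends on the shape of the snapshot.

### B. A Message-Passing Algorithm

Lemma 1 suggests looking for the source at the bottom of a large saturated branch.

---

**Algorithm 1** Source detection from the highest saturated vertex

**Input:** $G$, $G_n$.

**Step 1:** Each infected end vertex sends the message $0$ to its parent. An infected vertex $x\ne o$ that receives the message $k$ from all $b$ children sends $k+1$ to its parent.

**Step 2:** Let $\hat x$ be any vertex that sent a largest message. If no message was sent, let $\hat x$ be any infected vertex, output it and stop.

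**Step 3:** Set $y=\hat x$. While $y$ has an infected parent, toss a fair coin. On heads replace $y$ by its parent, and on tails end this step.

**Output:** A uniformly random infected end vertex of $T(y)$.

---

The senders in Step 1 are exactly the saturated vertices, and each sends its own height. The running time is $O(n)$. Let $P_{\rm alg}$ be the probability that the output is $v^\star$.

For $1\le k<h$, let $u_k$ be the probability that a source of height $k$ is not saturated in $G_n$. Put $u_k=1$ for $k\ge h$, and define
$$U=\sum_{k\ge1}b^{-k}u_k .$$

**Theorem 1.** *There is $c>0$, depending only on $d$, such that for all $h\ge1$ and $1\le n\le N$,*
$$cU\le P_{\rm alg}\le P_{\rm ML}\le bU .$$

Algorithm 1 is thus optimal up to a constant factor, although it evaluates no likelihood. The theorem also reduces the detection problem to estimating the numbers $u_k$. All theorems are proved in the Appendix.

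## IV. Detection Probability and Confidence Sets

### A. The Sharp Order

Define
$$J(s)=\log b+1-s+\log s\qquad(s>0).$$
This function is concave and has its maximum $\log b$ at $s=1$. Let $\gamma>1$, $\eta>0$ and $\alpha>0$ be the unique solutions of
$$J(\gamma)=0,\qquad(1+\eta)e^{\gamma\eta}=b,\qquad\Big(1+\frac\eta\alpha\Big)(1+\eta)^{1/\alpha}=b.\tag{2}$$
The second equation gives $(1+\eta)^2<b$, so $\alpha<1$. Put
$$\lambda=\frac\eta\alpha,\qquad\chi=\frac{3\gamma}{2(\gamma-1)},\qquad\zeta=\chi\eta-\frac{1-\alpha}2,\qquad\rho=\frac{J(1/(1+\lambda))}{\log b}.$$

**Theorem 2.** *Fix $\varepsilon>0$. For all sufficiently large $n$, uniformly in $N$ with $n\le N^{\rho-\varepsilon}$,*
$$P_{\rm ML}\asymp P_{\rm alg}\asymp n^{-\alpha}(\log n)^{-\zeta}.$$

The bounds do not depend on $N$. In particular, letting $N\to\infty$ before $n\to\infty$ does not recover the positive limit of [1]–[3].

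TABLE I: ROUNDED VALUES OF THE CONSTANTS ($\beta$ IS DEFINED IN SECTION IV-C)

| $d$ | $\gamma$ | $\eta$ | $\alpha$ | $\zeta$ | $\rho$ | $\beta$ |
|---|---|---|---|---|---|---|
| 3 | 2.678 | 0.193 | 0.489 | 0.206 | 0.928 | 0.503 |
| 4 | 3.289 | 0.263 | 0.396 | 0.265 | 0.900 | 0.415 |
| 5 | 3.693 | 0.304 | 0.349 | 0.299 | 0.884 | 0.370 |
| 6 | 3.994 | 0.331 | 0.319 | 0.322 | 0.874 | 0.341 |

### B. Large Outbreaks

Beyond $n=N^\rho$, the height of $G$ affects the exponent.

**Theorem 3.** *Let $h\to\infty$ and suppose that $\min\{n,N-n+1\}=e^{(J(s)+o(1))h}$, where either*

- *$n\le N/2$ and $1/(1+\lambda)\le s\le1$, or*
- *$n>N/2$ and $1\le s\le\gamma$.*

*Then both $P_{\rm ML}$ and $P_{\rm alg}$ equal*
$$N^{-(\log(1+\eta)+\eta s)/\log b+o(1)}.$$

Up to passing to subsequences, Theorems 2 and 3 cover every sequence with $n\to\infty$. Their exponents agree at $s=1/(1+\lambda)$. At $s=\gamma$ the answer is $N^{-1+o(1)}$. If a fixed fraction in $(0,1)$ of the tree is infected, then $s=1$, and for $d=3$ the exponent is approximately $0.533$.

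### C. Confidence Sets and Error in Hops

Let $\lambda_0>0$ solve $(1+\lambda_0)e^{\lambda_0}=b$, and define
$$\kappa=\frac1{\lambda_0(1+\gamma)},\qquad\beta=\kappa\log b,\qquad\sigma=\frac1{1+\gamma}\sqrt{\frac{1+\lambda_0}{\lambda_0(2+\lambda_0)}-\kappa}\;>0.$$
Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Fix $\varepsilon>0$ and $z\in\mathbb R$. Let $n\to\infty$ with $n\le N^{\rho-\varepsilon}$, and put $r_n=\kappa L+z\sigma\sqrt L$.*

1. *The vertex $\hat x$ of Algorithm 1 satisfies $P(\operatorname{dist}(\hat x,v^\star)\le r_n)\to\Phi(z)$.*
2. *Any rule that outputs at most $b^{r_n+o(\sqrt L)}$ vertices includes $v^\star$ with probability at most $\Phi(z)+o(1)$.*

A ball of radius $r$ has at most $3b^r$ vertices. Hence no estimator improves on the error of $\hat x$ in either of the two leading terms. Moreover, the smallest list size that achieves confidence $\Phi(z)$ is
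$$n^{\beta}\exp\big((z\sigma\log b+o(1))\sqrt{\log n}\big),$$
and a ball around $\hat x$ attains it.

### D. Comparison with Rumor Centrality

**Theorem 5.** *Fix $\varepsilon>0$. There are $c,C>0$ such that, whenever $n\le N^{1-\varepsilon}$,*
$$P(v^\star\text{ is a rumor center of }G_n)\le Cn^{-1-c}.$$

A uniformly random infected vertex is the source with probability exactly $1/n$. So, in this range, the rule that is optimal on the infinite tree falls below random guessing by a power of $n$.

## V. Conclusion

On a finite balanced regular tree with a uniform source, the optimal detection probability is determined, up to a constant factor, by the size of the saturated branch around the source. This gives a linear-time algorithm with a guarantee for every outbreak size, together with the exact detection exponents. For this model it also settles the comparison raised in [6]: a suitable end vertex is a near-optimal estimate, whereas the centroid is worse than a random guess for large $n\le N^{1-\varepsilon}$.

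Lemma 1 holds on all finite trees, but the five theorems use the symmetry of the balanced tree. Their analogues for unbalanced trees are not addressed here.

## Appendix

### A. Estimates for a Single Branch

Let $\Gamma_r$ denote a sum of $r$ independent mean-one exponentials, independent of the other variables in any expression where it appears. For $x\ne o$, put $M(x)=\max_{y\in T(x)}\tau(x,y)$. Let $M_k$ be the corresponding maximum in a complete $b$-ary tree of height $k$, and let $\mu_k$ be its median, with $\mu_0=0$.

We use three published results, specialized to the $b$-ary tree.

- **(F1)** [10] The sequence $M_k-\gamma k+\chi\log(k+1)$ is tight. Hence $\mu_k=\gamma k-\chi\log(k+1)+O(1)$.
- **(F2)** [11] For $1<s<\gamma$, the number of vertices at depth $j$ with passage time at least $sj$ from the root is almost surely $e^{(J(s)+o(1))j}$.
- **(F3)** [12] Give the edges i.i.d. nonnegative factors $\xi$ of mean one. Let $Q_r$ be the average, over the $b^r$ descending paths of length $r$ from the root, of the product of their factors. If $q>1$ and $E\xi^q<b^{q-1}$, then $\sup_rEQ_r^q<\infty$.

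The next two lemmas follow by standard branching arguments, which we include for completeness.

**Lemma 2.** *Let $p=2b^2-1$. The following hold uniformly in integers $k,i\ge0$.*

*(a) $P(M_k>\mu_{k+i})\le Ce^{-ci}b^{-i}$. Also, $Ee^{\eta'M_k}\le Ce^{\eta'\mu_k}$ for $0\le\eta'\le(\log b)/\gamma$.*

*(b) $b^iP(\Gamma_i+M_k\le\mu_k+y)\le Ce^{py}(2b)^{-i}$ for all real $y$.*

Note that $\eta<(\log b)/\gamma$ by (2).

*Proof.* By (F1),
$$\gamma i-\chi\log(i+1)-C\le\mu_{k+i}-\mu_k\le\gamma i+C.\tag{3}$$

(a) Consider a tree of height $k+i$, with $i$ large. By Markov's inequality, with probability at least $3/4$, at least half of the vertices at depth $i$ have passage time greater than $i/2$. Their subtrees are independent. With $\pi=P(M_k>\mu_{k+i}-i/2)$, we obtain
$$\tfrac12\ge P(M_{k+i}>\mu_{k+i})\ge\tfrac34\big(1-(1-\pi)^{b^i/2}\big).$$
Thus $\pi\le3b^{-i}$. The upper bound in (3) now gives $P(M_k>\mu_k+y)\le Cb^{-y/(\gamma-1/2)}$ for $y\ge0$. Both assertions follow, the first by the lower bound in (3).

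(b) Weights are nonnegative, so $P(M_k<\mu_{k-r})\le2^{-b^r}$ for $0\le r\le k$. By (3),
$$P(M_k<\mu_k-\gamma r-C)\le2^{-b^r}.$$
For $r>k$ this event is empty. Hence $P(M_k\le\mu_k+y)\le Ce^{py}$ for all real $y$. Condition on $\Gamma_i$ and use $Ee^{-p\Gamma_i}=(2b^2)^{-i}$. □

A *branch of height $j$* is a complete $b$-ary tree of height $j$, possibly with one child of the root and its descendants removed. Let $Y_j(t)$ count its vertices within passage time $t$ of the root, so that $Y_j(t)=0$ for $t<0$. Define
$$m(\theta)=\frac b{1+\theta},\qquad\Psi_j^\theta(t)=\frac{m(\theta)^je^{\theta t}}{\sqrt{j+1}}.$$
The function $\theta^{-1}\log m(\theta)$ decreases on $(0,b-1)$. Also,
$$J(s)=\log m(\theta)+\theta s\qquad\text{when }s=1/(1+\theta).\tag{4}$$

**Lemma 3.** *Fix $\theta\in(0,b-1)$.*

*(a) For all $j$ and $t$, $EY_j(t)\le C\Psi_j^\theta(t)$, with $C$ locally uniform in $\theta$. For each fixed $q>0$, $E[Y_j(t)^q]\le C(m(\theta)^je^{\theta t})^q$.*

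*(b) Fix $A$. If $j$ is large and $|t-j/(1+\theta)|\le A\sqrt j$, then $P(Y_j(t)\ge c\Psi_j^\theta(t))\ge c$.*

*(c) Fix $s\in(1/b,1)$. For large $j$ and all $r\ge1$,*
$$P\big(Y_{j+r}(sj+2r)<e^{jJ(s)}/j\big)\le Ce^{-cr}.$$

*(d) Fix $s\in(1,\gamma)$ and $\delta>0$. For large $j$, the probability that fewer than $e^{j(J(s)-\delta)}$ vertices of a branch of height $j$ have passage time greater than $sj$ is at most $\exp(-e^{cj})$.*

*Proof.* Write $m=m(\theta)>1$.

(a) Let $f_r$ be the density of a sum of $r\ge1$ exponentials of rate $1+\theta$. Then
$$b^rP(\Gamma_r\le t)=m^re^{\theta t}\int_{-\infty}^te^{-\theta(t-u)}f_r(u)\,du.\tag{5}$$
By Stirling's formula, $f_r\le C/\sqrt r$. So $b^rP(\Gamma_r\le t)\le C\Psi_r^\theta(t)$, which also holds for $r=0$. Summing over $r\le j$ gives the first claim.

For the second, apply (F3) with $\xi=(1+\theta)e^{-\theta w}$, where $w$ is the edge weight. Since $\xi\le1+\theta<b$, its condition holds for all $q>1$. Now use
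$$Y_j(t)\le e^{\theta t}\sum_{r\le j}m^rQ_r$$
and Minkowski's inequality. The case $q\le1$ follows from Jensen's inequality.

(b) Let $X$ count the vertices at depth $j$ reached by time $t$. Stirling's formula gives $f_j\ge c/\sqrt j$ on $[t-1,t]$, so $EX\ge c\Psi_j^\theta(t)$ by (5). Sorting pairs by the depth $r$ of their last common ancestor gives
$$EX^2\le C\sum_{r=0}^jb^rE\big[\Psi_{j-r}^\theta(t-\Gamma_r)^2\big]=Cm^{2j}e^{2\theta t}\sum_{r=0}^j\frac{(m(2\theta)/m^2)^r}{j-r+1}\le C\Psi_j^\theta(t)^2.$$
The last step uses $m(2\theta)<m<m^2$. The Paley–Zygmund inequality proves (b).

(c) Except with probability $2P(\Gamma_r>2r)\le2e^{-cr}$, at least half of the vertices at depth $r$ are reached by time $2r$. There are at least $b^r/2$ vertices at that depth. Apply (b) and (4) to the independent subtrees of those reached, with $\theta=1/s-1$ and $t=sj$. All of them fail with probability at most $(1-c)^{b^r/4}$.

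(d) Choose $s'\in(s,\gamma)$ with $J(s')>J(s)-\delta/2$. Put $r=\lceil\epsilon j\rceil$, with $\epsilon>0$ small. Then $s'(j-r)>sj$. By (F2) at $s'$, each subtree rooted at depth $r$ contains the required number of vertices with probability at least $1/2$, even if only its own weights are counted. There are at least $b^r/2$ independent such subtrees. □

### B. Proof of Theorem 1

For a fixed vertex, write $x_j$ for its ancestor of height $j$. For $k<h$, let $Z_k(a)$ count the vertices outside $T(x_k)$ within passage time $a$ of $x_k$. Then
$$Z_k(a)=\sum_{j=k+1}^hY_j\big(a-\tau(x_k,x_j)\big),\tag{6}$$
where $Y_j$ refers to the branch $B_j=T(x_j)\setminus T(x_{j-1})$. The weights in these branches, on the path from $x_k$ to $o$, and inside $T(x_k)$ are mutually independent. For $a\ge0$, the quantity $n_k+Z_k(a)$ is nondecreasing in both $a$ and $k$.

**Lemma 4.** *For $1\le k<h$,*
$$u_k=P\big(n_k+Z_k(M(x_k))>n\big)\ge\tfrac12P\big(n_k+Z_k(\mu_k)>n\big).\tag{7}$$
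*If the source is an end vertex, then $u_k/2\le P(K<k)\le u_k$ for all $k\ge1$.*

*Proof.* Let the source lie in $T(x_k)$. Let $D$ be the time from the infection of $x_k$ until $T(x_k)$ is fully infected. At that moment exactly $n_k+Z_k(D)$ vertices are infected. So $x_k$ is unsaturated in $G_n$ if and only if $n_k+Z_k(D)>n$. Moreover, $D$ is independent of $Z_k$. For source $x_k$ we have $D=M(x_k)$, which proves (7).

For an end vertex source, $M'\le D\le M(x_k)$. Here $M'$ is the largest passage time from $x_k$ into the $b-1$ child subtrees that do not contain the source. Two collections of $b-1$ child subtrees suffice to cover all $b$, so $P(M(x_k)\ge a)\le2P(M'\ge a)$ for all $a$. Conditioning on $Z_k$ proves the last claim for $k<h$. For $k\ge h$ it holds because $K<h$. □

Let $E_0$ and $P_0$ refer to a fixed end vertex source $v$. Since $b^{-K}=(b-1)\sum_{k>K}b^{-k}$, Lemma 4 gives
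$$U/2\le E_0b^{-K}\le(b-1)U.\tag{8}$$

*Upper bound.* By Lemma 1, the likelihood of a snapshot $S$ is maximized at an end vertex or at an unsaturated vertex. If $x$ is saturated, the automorphisms of the rooted tree $T(x)$ extend to $G$ and preserve $S$. So all end vertices of $T(x)$ have the same likelihood. Writing $K(v,S)$ for the value of $K$ with source $v$ and snapshot $S$, we obtain
$$\max_vP(S|v)\le\sum_{\text{end vertices }v\in S}b^{-K(v,S)}P(S|v)+\sum_{\text{unsaturated }v}P(S|v).$$
Sum over $S$ and divide by $N$. By (1) and (8), $P_{\rm ML}\le E_0b^{-K}+U\le bU$.

*Lower bound.* Let $x_R$ be the lowest common ancestor of $v$ and $\hat x$. The height of $\hat x$ lies between $K$ and $R$. We claim that, for some $i_0$ depending only on $d$,
$$E_0[b^{-K};\,R>K+i_0]\le U/4.\tag{9}$$

Suppose first that (9) holds. When $R\le K+i_0$, Step 3 stops at $x_R$ with probability at least $2^{-i_0-1}$. The output is then $v$ with probability at least $1/(2b^{K+i_0})$. So (1), (8) and (9) give $P_{\rm alg}\ge cU$.

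To prove (9), take integers $i_0\ge j_0\ge1$. Suppose that $K=k-1$ and $R=k+i$ with $i\ge i_0$. Then $k<h$ and $x_k$ is unsaturated, so
$$n_k+Z_k(M(x_k))>n,\qquad t_n<\tau(v,x_k)+M(x_k).\tag{10}$$

*Case 1: $M(x_k)>\mu_{k+j_0}$.* Split according to the $j\ge j_0$ for which $\mu_{k+j}<M(x_k)\le\mu_{k+j+1}$. Monotonicity in $k$ and (7) give
$$P\big(n_k+Z_k(\mu_{k+j+1})>n\big)\le2u_{k+j+1}.$$
This is also true, trivially, when $k+j+1\ge h$. By independence and Lemma 2(a), this case contributes to (9) at most
$$C\sum_{k\ge1}\sum_{j\ge j_0}b^{-k}e^{-cj}b^{-j}u_{k+j+1}\le Ce^{-cj_0}U.$$
Fix $j_0$ so that this is at most $U/8$.

*Case 2: $M(x_k)\le\mu_{k+j_0}$.* Since $R>K$, the vertex $\hat x$ is not an ancestor of $v$. Hence $T(\hat x)\subseteq B_{k+i}$, and $T(\hat x)$ contains a saturated vertex $x'$ of height $k-1$. By (10) and (3),
$$\tau(x_{k+i},x')+M(x')\le\mu_{k+j_0}\le\mu_{k-1}+C.$$
There are at most $b^{i+1}$ candidates for $x'$, each at depth $i+1$ in $B_{k+i}$. By Lemma 2(b), the probability that one of them satisfies this inequality is at most $C(2b)^{-i}$. This event depends only on the weights inside $T(x_{k+i})$.

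If $k+i<h$, then (10), monotonicity and $i\ge j_0$ also give $n_{k+i}+Z_{k+i}(\mu_{k+i})>n$. This second event is independent of the first, and has probability at most $2u_{k+i}$ by (7). If $k+i=h$, then $u_{k+i}=1$ and no second event is needed. So this case contributes at most
$$C\sum_{k\ge1}\sum_{i\ge i_0}b^{-k}(2b)^{-i}u_{k+i}\le C2^{-i_0}U.$$
For large $i_0$ this is at most $U/8$, which proves (9). □

### C. Proof of Theorem 2

By Theorem 1 it suffices to estimate $U$. We use the classical Cramér–Lundberg change of measure; see [13] for its use on exponential sums of this type.

For $\eta'$ near $\eta$, let $\alpha'=\alpha(\eta')\in(0,1)$ solve the third equation of (2) with $\eta'$ in place of $\eta$. Put $\lambda'=\eta'/\alpha'$, so that $m(\lambda')^{\alpha'}=1+\eta'$. Define
$$W_i=i\log m(\lambda')-\lambda'\tau(x_k,x_{k+i}),$$
extending the path beyond $o$ with independent weights. Then $Ee^{\alpha'W_1}=1$.

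Let $\widetilde P$ be the law under which the path weights have rate $1+\eta'$. Its density with respect to $P$ on the first $i$ steps is $e^{\alpha'W_i}$. By strict convexity, $\widetilde Ee^{-\alpha'W_1/2}=Ee^{\alpha'W_1/2}<1$. Hence the walk has positive drift under $\widetilde P$, and $\sum_i\widetilde P(W_i\le1)\le C$. By the strong Markov property, the expected number of visits to any unit interval is at most $C$. These bounds are uniform for $\eta'$ near $\eta$.

Define
$$j_*=\frac L{\rho\log b},\qquad k_*=j_*\,\frac{(1+\lambda)^{-1}+(1+\eta)^{-1}}{\gamma+(1+\eta)^{-1}}.$$
Both are positive multiples of $L$, and $k_*<j_*$.

*Upper bound.* By (6) and Lemma 3(a), the conditional mean of $Z_k(a)$, given the path weights, is at most $C\Psi_k^{\lambda'}(a)\sum_ie^{W_i}$. Define $y$ by $e^{-y}=2C\Psi_k^{\lambda'}(a)/n$. Markov's inequality gives
$$P(Z_k(a)\ge n/2)\le\sum_iE\min\{1,e^{W_i-y}\}=e^{-\alpha'y}\,\widetilde E\sum_ig(W_i-y),$$
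where $g(u)=\min\{e^{-\alpha'u},e^{(1-\alpha')u}\}$. The last expectation is bounded, because $g$ decays exponentially in both directions. Thus
$$P(Z_k(a)\ge n/2)\le C\big(\Psi_k^{\lambda'}(a)/n\big)^{\alpha'}.\tag{11}$$

The terms of $U$ with $n_k>n/2$ or $k\ge h$ sum to $O(1/n)$, which is negligible since $\alpha<1$. The other terms have $k=O(L)$. For them, (7), (11), Lemma 2(a) and (F1) give
$$b^{-k}u_k\le C(k+1)^{-\alpha'/2-\chi\eta'}\exp\big(kF(\eta')-\alpha'L\big),$$
where $F(\eta')=\gamma\eta'+\log(1+\eta')-\log b$. By (2), $F(\eta)=0$.

Differentiating $\alpha'\log m(\eta'/\alpha')=\log(1+\eta')$ and using (4) gives
$$\frac{d\alpha'}{d\eta'}\Big|_{\eta'=\eta}=\frac{(1+\lambda)^{-1}+(1+\eta)^{-1}}{\rho\log b}=\frac{F'(\eta)k_*}L.$$
Choose $\eta'=\eta-L^{-1/2}$ if $k\ge k_*$, and $\eta'=\eta+L^{-1/2}$ otherwise. Taylor's formula yields
$$b^{-k}u_k\le Cn^{-\alpha}(k+1)^{-\alpha/2-\chi\eta}e^{-c|k-k_*|/\sqrt L}.$$
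Summing over $k$ gives $U\le Cn^{-\alpha}L^{1/2-\alpha/2-\chi\eta}=Cn^{-\alpha}L^{-\zeta}$.

*Lower bound.* Take $\eta'=\eta$ and $m=m(\lambda)$. The drift under $\widetilde P$ is $\nu=\log m-\lambda/(1+\eta)>0$. The definitions of $j_*$ and $k_*$, with (4), give
$$L=j_*\Big(\log m+\frac\lambda{1+\lambda}\Big),\qquad\nu(j_*-k_*)=L-k_*(\log m+\lambda\gamma).\tag{12}$$

Let $|k-k_*|\le\sqrt L$. For a constant $B$ chosen below, put
$$y=\log\big(n/\Psi_k^\lambda(\mu_k)\big)+B=\nu(j_*-k_*)+O(\sqrt L).$$
Let $I$ be the first $i$ with $W_i\ge y$. Steps are at most $\log m$, so $W_I\le y+\log m$. By Kolmogorov's inequality, for a suitable constant $A$, the event $|k+I-j_*|\le A\sqrt L$ has $\widetilde P$-probability at least $1/2$. Its $P$-probability is therefore at least $ce^{-\alpha y}$.

On this event put $j=k+I$. Then $j\le h$, because $n\le N^{\rho-\varepsilon}$. With $t=\mu_k-\tau(x_k,x_j)$, we have
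$$\Psi_j^\lambda(t)=\sqrt{\frac{k+1}{j+1}}\;\Psi_k^\lambda(\mu_k)e^{W_I}\asymp e^Bn.$$
Thus $j\log m+\lambda t=L+O(\log L)$, and (12) gives $t=j/(1+\lambda)+O(\sqrt L)$. For large $n$, neither $A$ nor these implied constants depends on $B$.

By Lemma 3(b), if $B$ is large enough, then $Y_j(t)\ge n$ with conditional probability at least $c$. By (6) and (7),
$$b^{-k}u_k\ge cb^{-k}\big(\Psi_k^\lambda(\mu_k)/n\big)^\alpha\ge cn^{-\alpha}L^{-\alpha/2-\chi\eta}.$$
There are at least $\sqrt L$ such values of $k$, so $U\ge cn^{-\alpha}L^{-\zeta}$. □

### D. Proof of Theorem 3

Put $H(s)=\log(1+\eta)+\eta s$. By Theorem 1, we must show that $U=e^{-hH(s)+o(h)}$.

*Upper bound for $s\le1$.* Here $n=e^{(J(s)+o(1))h}$. At $1/(1+\lambda)$ we have $H=\alpha J\le J$, and also $H(1)\le\log b=J(1)$. By concavity, $H(s)\le J(s)$. So the terms with $n_k>n/2$ or $k\ge h$, whose sum is $O(1/n)$, obey the required bound.

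Take $s'\in[1/(1+\lambda),1)$ with $s'\le s$. Put $\theta=1/s'-1\le\lambda$ and $q=\eta/\theta$. Then $m(\theta)^q\ge m(\lambda)^\alpha=1+\eta$. By (6) and Lemmas 2(a) and 3(a),
$$E\big[Z_k(M(x_k))^q\big]\le Ch^qe^{\eta\gamma k}\sum_{j=k+1}^hm(\theta)^{qj}(1+\eta)^{k-j}\le Ch^{q+1}b^k(1+\eta)^{-h}m(\theta)^{qh}.$$
For the remaining terms, (7), Markov's inequality and (4) now give
$$b^{-k}u_k\le Ch^{q+1}(1+\eta)^{-h}\big(m(\theta)^h/n\big)^q\le e^{-hH(s')+o(h)}.$$
Sum over $k$. Take $s'=s$ if $s<1$, and let $s'\uparrow1$ if $s=1$.

*Upper bound for $s>1$.* Fix $s'\in(1,s)$. By Lemma 3(d), except with probability $\exp(-e^{ch})$, more than $N-n$ vertices of $B_h$ have passage time greater than $s'h$ from $o$. Outside this exception, the event $n_k+Z_k(M(x_k))>n$ requires $M(x_k)-\tau(x_k,o)>s'h$. By Lemma 2(a) and (2),
$$b^{-k}P\big(M_k-\Gamma_{h-k}>s'h\big)\le Cb^{-k}e^{\eta\gamma k}(1+\eta)^{k-h}e^{-\eta s'h}=Ce^{-hH(s')}.$$
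The terms with $k\ge h$ sum to $O(b^{-h})=O(e^{-hH(\gamma)})$. Sum over $k$ and let $s'\uparrow s$.

*Lower bound.* If $s=\gamma$, use $U\ge b^{-h}$. Otherwise, fix a small $\delta>0$ and choose an integer $k\in(0,h)$ with
$$\gamma k-\frac{h-k}{1+\eta}=(s+2\delta)h+O(1).$$
Let $\mathcal A$ be the event $\tau(x_k,o)\le(h-k)/(1+\eta)$. Cramér's theorem and (2) give
$$b^{-k}P(\mathcal A)=b^{-k}\exp\Big(-(h-k)\Big(\log(1+\eta)-\frac\eta{1+\eta}\Big)+o(h)\Big)=e^{-hH(s+2\delta)+o(h)}.$$
On $\mathcal A$, for large $h$, we have $\mu_k-\tau(x_k,x_j)\ge(s+\delta)h$ for every $j>k$.

If $s<1$, apply Lemma 3(c) to $B_h$, with $r=\lceil\sqrt h\rceil$ and a parameter strictly between $s$ and $\min\{1,s+\delta\}$. It gives $Z_k(\mu_k)\ge n$ with conditional probability tending to one.

If $s\ge1$, consider the vertices outside $T(x_k)$ that are not counted by $Z_k(\mu_k)$. By Chernoff's bound, their conditional expected number is at most
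$$N\,P\big(\Gamma_h>(s+\delta)h\big)\le Ce^{hJ(s+\delta)}=o(N-n).$$
So again $n_k+Z_k(\mu_k)>n$ with conditional probability tending to one.

In both cases, (7) gives $U\ge e^{-hH(s+2\delta)+o(h)}$. Let $\delta\downarrow0$. □

### E. Proof of Theorem 4

By (1), it suffices to prove both assertions conditionally on each fixed height $\ell$ of the source $v$. For $j\ge\ell$, put $S_j=\tau(v,x_j)$, and set $B_\ell=T(v)$. We write "whp" for "with probability tending to one".

Let $s_0=1/(1+\lambda_0)$. Since $\log m(\lambda_0)=\lambda_0$, equation (4) gives $J(s_0)=\lambda_0(1+s_0)$. Put $j_1=\lfloor L/J(s_0)\rfloor$. We have $\lambda_0<\lambda$, because $\lambda^{-1}\log m(\lambda)=\eta^{-1}\log(1+\eta)<1$. Hence $J(s_0)>\rho\log b$, and $j_1\le(1-c)h$.

*Step 1: the observation time.* We show that whp
$$|t_n-S_{j_1}-s_0j_1|\le2L^{2/5}.\tag{13}$$
For the upper bound on $t_n$, apply Lemma 3(c) to $B_{j_1+2r}$, with $s=s_0$, $r=\lceil\log^2L\rceil$ and $j=j_1+r$. Here $e^{jJ(s_0)}/j\ge n$, and whp $S_{j_1+2r}-S_{j_1}\le4r$.

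For the lower bound, put $u=s_0L^{-1/3}/2$. An edge weight $w$ satisfies $Ee^{\pm u(w-1)}\le e^{u^2}$. By the maximal inequality for exponential supermartingales, except with probability $4\exp(-uL^{2/5})\to0$,
$$|S_j-S_{j_1}-(j-j_1)|\le u|j-j_1|+L^{2/5}\qquad\text{for all }j.$$
Condition on such path weights, and put $t=S_{j_1}+s_0j_1-2L^{2/5}$. Take $\theta_j=\lambda_0+L^{-1/3}$ if $j\ge j_1$, and $\theta_j=\lambda_0-L^{-1/3}$ otherwise. Taylor's formula gives
$$j\log m(\theta_j)+\theta_j(s_0j_1-j+j_1)=j_1J(s_0)-(1+s_0)L^{-1/3}|j-j_1|+O(jL^{-2/3}).$$
Since $\theta_ju\le L^{-1/3}/2$ and $j\le j_1+|j-j_1|$, it follows for large $n$ that
$$j\log m(\theta_j)+\theta_j(t-S_j)\le L-\tfrac12L^{-1/3}|j-j_1|-cL^{2/5}.$$
By Lemma 3(a), summed over the branches, the conditional expected number infected by time $t$ is $o(n)$. This proves (13).

*Step 2: the position of $\hat x$.* Saturated vertices have height at most $\log_bn$. By Lemma 2 and a union bound, whp the following hold for all $\ell\le k\le\log_bn+1$:

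- $M(x_k)\le\gamma k+C\log L$;
- for every $i\ge1$ and every $x'\in B_{k+i}$ of height $k$,
$$\tau(x_{k+i},x')+M(x')\ge\gamma k+i/p-C\log L.$$

For the second statement, the sum over $i$ converges because $e<2b$. Also, whp $K\ge\ell+1$. Indeed, $t_n\to\infty$ in probability, whereas the time to infect $T(x_{\ell+1})$ has a fixed distribution.

Let $\hat K$ be the height of $\hat x$, and let $x_R$ be its lowest common ancestor with $v$. Then $K\le\hat K\le R$. Put $A_k=t_n-S_k$, which decreases in $k$. Since $x_{K+1}$ is unsaturated, the first statement gives
$$A_{K+1}\le\gamma K+C\log L.\tag{14}$$
The vertex $\hat x$ has a saturated child that is not an ancestor of $v$. This child lies in $B_R$, so the second statement gives
$$A_K\ge A_R\ge\gamma\hat K+(R-\hat K)/p-C\log L.\tag{15}$$
If $R>K$, then $A_R\le A_{K+1}$. So (14) and (15) imply $R-K=O(\log L)$. Therefore, whp,
$$\operatorname{dist}(\hat x,v)=2R-\hat K-\ell=K+O(\log L).\tag{16}$$

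*Step 3: the law of $K$.* Put $D_k=A_k-\gamma k$, which decreases in $k$, and take $k=\lfloor r_n\rfloor$. By (14), $K\le k$ implies $D_{k+1}\le C\log L$. By (15), $K>k$ implies $D_{k+1}\ge-C\log L$. By (13), whp
$$D_{k+1}=(S_{j_1}-S_{k+1})+s_0j_1-\gamma(k+1)+O(L^{2/5}).$$
Apart from the error term, the right side has mean $-(1+\gamma)\sigma z\sqrt L+O(1)$ and variance $j_1-k-1\sim(1+\gamma)^2\sigma^2L$. The central limit theorem gives $P(K\le r_n)\to\Phi(z)$ for every $z$. With (16), this proves the first assertion.

*Step 4: the converse.* Condition on $G_n$, on the height $\ell$ of the source, and on its highest saturated ancestor. By symmetry, the source is uniform among that ancestor's $b^{K-\ell}$ descendants of height $\ell$. So a list of at most $Q$ vertices succeeds with probability at most
$$E\min\{1,Qb^{\ell-K}\}+o(1),$$
where the $o(1)$ accounts for an unsaturated source. For $Q=b^{r_n+o(\sqrt L)}$, this tends to $\Phi(z)$ by Step 3. □

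### F. Proof of Theorem 5

Deleting a rumor center from $G_n$ leaves components of size at most $n/2$ [1]. So if $v\ne o$ is a rumor center, then
$$|G_n\cap T(v)|\ge n/2.\tag{17}$$
We may assume that $n$ is large. Put $a=\log_bn$, and fix $\delta>0$ small in terms of $d$ and $\varepsilon$, so that in particular $(1+2\delta)a<h$.

By (1), source heights above $(1+\delta^3)a$ have total probability $O(n^{-1-\delta^3})$. Heights below $a-2$ cannot satisfy (17). The remaining heights have total probability $O(1/n)$. It therefore suffices to show that (17) has probability $O(n^{-c})$ for a source $v$ of height $k\in[a-2,(1+\delta^3)a]$.

Let $t=(1-\delta)a$. By Lemma 3(a) with $\theta=\delta$, the expected number of vertices of $T(v)$ infected by time $t$ is at most
$$Cm(\delta)^ke^{\delta t}\le Cn\exp\big(a(-\delta^2/2+O(\delta^3))\big).$$
So, except with probability $O(n^{-c})$, this number is less than $n/2$.

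Next put $j=\lfloor(1+\delta)a\rfloor$, $r=\lfloor\delta a\rfloor$ and $s=1-8\delta$. The path from $v$ to $x_{j+r}$ has at most $2\delta a+2$ edges. By Chernoff's bound, its passage time is at most $3\delta a$, except with probability $O(n^{-c})$. For small $\delta$ and large $n$,
$$3\delta a+sj+2r\le t,\qquad e^{jJ(s)}/j=n^{1+\delta-O(\delta^2)-o(1)}\ge n.$$
By Lemma 3(c), the branch $B_{j+r}$ alone has at least $n$ infected vertices by time $t$, except with probability $O(n^{-c})$.

Outside these exceptional events, $t_n\le t$ and $|G_n\cap T(v)|<n/2$, so (17) fails. □
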